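# Behind the Mask: Limits of Simulating Masked Transformers with Small Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Alman showed that attention on $N$ tokens can be computed with $O((N/M)^2)$ calls to a transformer that accepts only $M$ tokens, and with $O(N/M)$ calls under a short sliding window. Real models use other masks too, and often add learned biases to their scores. We ask how far the two bounds extend.

We prove unconditionally that they fail for general masks. A random mask with $r$ entries per row needs $\tilde\Theta(rN/M)$ calls, so the factor $M$ gained from the small transformer disappears. For exact computation with almost every real bias, this holds even if arithmetic outside the calls is free. Relative position biases lie in between. A window of width $r\le M$ with almost any such bias needs $\tilde\Omega(\sqrt r\,N/M)$ calls, for exact algorithms that form each query and key from one token. On the other hand, $O(r^{0.955}N/M)$ calls always suffice. This upper bound comes from an elementary proof that every $n\times n$ Toeplitz matrix agrees on almost all entries with a matrix of rank $O(n^{0.955})$.

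## 1 Introduction

Attention compares every pair of tokens, which makes long inputs expensive. Yu and Alman [YA25] proposed to treat fast hardware for short inputs as an oracle, and to count the calls needed to evaluate a long input. A call reads $M$ tokens and compares $M^2$ pairs. If it takes wall-clock time $O(M)$, an algorithm that uses all of these comparisons gains a factor of $M$.

They obtain this gain for unmasked and for causal attention, with $O((N/M)^2)$ calls. They also simulate constant-width sliding windows and attention sinks with $O(N/M)$ calls, and their argument for windows works up to width $M/2$.

These masks are very regular. Other models attend to randomly chosen positions [ZGD+20], or add to the score of tokens $i$ and $j$ a learned number that depends on $i-j$ [RSR+20, LLC+21]. Neither change makes the direct algorithm slower. This raises the question:

<center><i>Which masks and biases can small transformers still accelerate?</i></center>

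The optimality argument in [YA25] cannot answer this. It converts calls into running time, and masked attention takes only $\tilde O(N^2)$ time, so the argument stops at about $(N/M)^2$ calls. Our lower bounds exceed this by a factor of up to $\tilde\Omega(M)$ and need no complexity assumption. We also give an algorithm for all relative position biases, although these can have full rank on every block.

### 1.1 Computational Model for Simulating Masked Attention

The target is one attention head on $N$ tokens with a mask $W$. The entry $W_{ij}\ge 0$ multiplies the unnormalized attention weight of the pair $(i,j)$, so an additive bias $b_{ij}$ corresponds to $W_{ij}=e^{b_{ij}}$. The algorithm may depend on $W$ in any way. The oracle has input length $M$, embedding dimension $D$ and $L'$ layers, and we assume $8\le M\le N/\log N$.

**The basic model** is that of [YA25]. Between calls, the algorithm only copies numbers and inserts constants. As in that paper, the oracle's MLPs can do simple arithmetic on each token, and a call may be used for its MLP alone.

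- Our upper bounds are exact over the reals. They also give error $1/\mathrm{poly}(N)$ with $O(\log N)$-bit words, if scores and finite biases have magnitude $O(\log N)$ and values are polynomially bounded.
- In the finite-precision lower bound, words have $O(\log N)$ bits. The oracle is any fixed function that reads and returns at most $m$ words, counting both tokens and parameters. For oracles of polylogarithmic width, depth and MLP size, $m=\tilde O(M)$.

**The free-arithmetic model** is much stronger. The algorithm is a finite computation tree over the reals. The operations $+,-,\times,\div$, comparisons and arbitrary real constants cost nothing. This covers the oracle's projections and its ReLU or arithmetic MLPs, so only attention heads are charged. A call evaluates heads of length at most $M$ whose dimensions sum to at most $L'D$. The algorithm chooses their queries, keys and values adaptively, and it may even give each head an arbitrary 0/1 mask. Its output must be exact.

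Such an algorithm is **$\ell$-local** if, on each path of the tree, every query vector and every key vector that it passes to a head depends on at most $\ell$ input tokens. Values and postprocessing remain unrestricted. The single-head simulations of [YA25] are 1-local, and so are ours.

### 1.2 Main Results

**General masks allow no speedup.** Any mask can be handled $M$ entries at a time. For most masks this is nearly optimal, even among the sub-masks of a pattern that is itself easy.

**Theorem 1.1** (Informal version of Theorem 3.1). *Let $E$ be any set of at least $CN\log N$ pairs, and keep a random half of them. With high probability, approximating attention under the resulting mask to constant error takes $\tilde\Theta(|E|/M)$ calls in the basic model.*

Thus a dense random mask needs $\tilde\Theta(N^2/M)$ calls. The proof is a short counting argument, and it relies on the weakness of the basic model. For real biases and exact computation, a different argument gives the same conclusion with free arithmetic.

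**Theorem 1.2** (Theorem 3.3). *For almost every choice of biases on a set $E$ of off-diagonal pairs, every free-arithmetic algorithm makes at least $(|E|-2N)/(5ML'D)$ calls.*

This is tight up to a constant factor for one-layer oracles with $2\le D\le M$ and $|E|\ge 3N$. Note that $O((N/M)^2)$ calls already evaluate every exponential that the target uses. The obstacle is that the algorithm sees only certain sums of them.

**Linear calls do not suffice for relative position biases.** A relative bias on a window of width $r$ has only $r$ parameters, few enough to fit in one call. It is still polynomially harder than a plain window.

**Theorem 1.3** (Informal version of Theorem 4.1). *For almost every relative position bias on a window of width $r\le N/2$, every $\ell$-local free-arithmetic algorithm with $\ell<\sqrt r$ makes $\Omega\big(\frac{\sqrt r}{\ell L'D}\cdot\frac NM\big)$ calls.*

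For $r=N/2$ and polylogarithmic $\ell,L',D$, this gives $\tilde\Omega(N^{3/2}/M)$. So for such algorithms the bound $O((N/M)^2)$ also fails once $M\ge N^{1/2+\varepsilon}$.

**A polynomial speedup survives for every relative position bias.** Every square submatrix of a generic Toeplitz matrix is nonsingular, so cutting the mask into low-rank blocks gains nothing. Cancellation between calls does help.

**Theorem 1.4** (Theorem 5.3). *Attention with any relative position mask of width $r$ can be simulated in the basic model with $O\big(\frac{rN}{M}\cdot\min(r,M)^{-0.045}\big)$ calls to a causal oracle of embedding dimension $O(d+\log M)$.*

For windows of width $r\le M/2$, the results are as follows, up to polylogarithmic factors.

| Mask | Calls divided by $N/M$ |
|---|---|
| Plain window [YA25] | $1$ |
| Window with a generic relative bias | at most $r^{0.955}$; at least $r^{1/2}$ for exact 1-local algorithms |
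| Window with a random half deleted, or with generic biases | $r$ |

We do not determine the exponent in the middle row. We also do not know whether Theorem 1.3 holds without locality or for approximate simulation. The constants in Theorem 1.4 are very large, and its saving is in calls rather than floating-point operations.

### 1.3 Related Work

**Hardness of attention.** Conditional quadratic time lower bounds are known for one head [AS23, GHS+25], for coarse approximation [HAP+26], and for many heads and layers [SXYY26]. For the reason given above, such bounds cannot exceed about $(N/M)^2$ calls per head.

**Attention with biases.** FlashBias [WGM+25] appends a low-rank factorization of the bias to the queries and keys. Our tags in Section 2.2 use the same device. Wolfson and Wagner [WW26] approximate linear biases by random block masks. Luo et al. [LLCH+21] handle all Toeplitz biases by the FFT, but only after replacing softmax with a low-rank kernel. Theorem 1.4 applies to exact softmax and every Toeplitz bias.

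**Toeplitz matrices and shifts.** Dvir and Liu [DL20] proved that Toeplitz matrices are not rigid. They change far fewer entries than we do, but their stated rank bound is $n^{1-o(1)}$.

Our Lemma 5.1 splits the monomials of a low-degree polynomial between two sides. This idea appears in Babai, Gál, Kimmel and Lokam [BGKL03] and in Croot, Lev and Pach [CLP17], and it was applied to rigidity in [DE19]. Discarding atypical pairs of indices follows [AW17]. The grid of distinct differences in Theorem 1.3 comes from the $\Omega(\sqrt n)$ simultaneous-message lower bound for shifts [PRS97, BGKL03]. Our new ingredients are an interpolation order that gives a polynomial saving over the integers, and Lemma 3.2, which brings parameter counting to bear on adaptive oracle algorithms.

## 2 Preliminaries

### 2.1 Masked attention

We write the $i$-th input token as $(q_i,k_i,v_i)\in\mathbb R^{3d}$. All lower bounds hold already for $d=1$.

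**Definition 2.1** (Masked attention). A *mask* is a matrix $W\in\mathbb R_{\ge0}^{N\times N}$ with positive diagonal. Attention with mask $W$ outputs
$$
f_i=\frac1{Z_i}\sum_{j}W_{ij}e^{\langle q_i,k_j\rangle}v_j,\qquad Z_i=\sum_jW_{ij}e^{\langle q_i,k_j\rangle}\qquad(i\in[N]).
$$

**Definition 2.2** (Relative position mask). A mask is *relative of width $r$* if $W_{ij}=w_{i-j}$ for a sequence $w$ with $w_t=0$ whenever $|t|\ge r$.

### 2.2 Rectangles

Both of our upper bounds in the basic model write the mask as a sum of simple pieces.

**Definition 2.3** (Rectangle). A *rectangle* on $I\times J\subseteq[N]^2$ is a matrix that equals $a_ib_je^{\langle g_i,h_j\rangle}$ on $I\times J$ and is zero elsewhere. The coefficients $a_i,b_j$ are real and may be negative. The vectors $g_i,h_j\in\mathbb R^\tau$ are its *tags*, and its *size* is $|I|+|J|$.

**Lemma 2.4.** *Suppose $W$ is a sum of rectangles, each of size at most $M/2$, with total size $S\le\mathrm{poly}(N)$. Then attention with mask $W$ can be simulated in the basic model with $O(S/M)$ calls to a one-layer, one-head causal oracle of embedding dimension $O(d+\tau)$. The simulation is 1-local.*

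The proof, in Appendix A, combines the reference token and the difference of prefix sums from [YA25].

### 2.3 Notation

A *slot* is one query position $\alpha$, or one key position $\beta$, of one head that the algorithm evaluates. We write $q'_\alpha$ and $o_\alpha$ for the query and output at $\alpha$, and $k'_\beta$ and $v'_\beta$ for the key and value at $\beta$. Sums over $(\alpha,\beta)$ range over pairs in the same head such that $\alpha$ can see $\beta$. The score of such a pair is $s_{\alpha\beta}=\langle q'_\alpha,k'_\beta\rangle$.

"Almost every" refers to Lebesgue measure, $\mathrm H_2$ is the binary entropy function, and tildes hide factors polylogarithmic in $N$. Where the main text gives a sketch, the complete proof is in the appendix.

## 3 General masks allow no speedup

### 3.1 Random masks at finite precision

**Theorem 3.1.** *There is a constant $C$, depending only on the constant in the word length, with the following property. Let $E$ be a set of at least $CN\log N$ off-diagonal pairs. Let $W$ be the 0/1 mask that contains the diagonal and, independently with probability $1/2$, each pair of $E$.*

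*With probability at least $1-2^{-|E|/3}$, the following holds. Every randomized algorithm in the basic model that, on each input, computes all $f_i$ within $1/3$ with probability $2/3$ makes at least $|E|/(Cm\log N)$ calls. This is true even for inputs with scores $O(\log N)$ and values in $\{0,1\}$. Conversely, $O(|E|/M)$ calls always suffice.*

*Proof sketch.* One large key makes the output reveal a column of $W$, so a correct algorithm determines most of the mask. An algorithm with few calls has too short a description for this. See Appendix B.1. ∎

### 3.2 Real biases with free arithmetic

A free-arithmetic algorithm can store all of $W$ in its constants, so its description length gives no bound. The next lemma shows that $W$ must nevertheless be recoverable from a few numbers attached to each slot.

**Lemma 3.2.** *Let $d=1$, and suppose a free-arithmetic algorithm computes attention with mask $W$. Then it follows a single path on some ball around a rational input $(q,k,v)$, and at that input, for all $i\ne j$,*
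$$
W_{ij}=\frac{z_i\,e^{-q_ik_j}}{v_j-y_i}\sum_{(\alpha,\beta)}\phi^{ij}_{\alpha\beta}\;e^{\langle q'_\alpha,k'_\beta\rangle}\big(\langle\mu_\alpha,v'_\beta\rangle-\nu_\alpha\big).\tag{1}
$$
*Here $y_i,z_i,\nu_\alpha$ are real numbers, $y_i\neq v_j$, the $\mu_\alpha$ are real vectors, and the $\phi^{ij}_{\alpha\beta}$ are rational. Moreover, $\phi^{ij}_{\alpha\beta}=0$ unless the score $s_{\alpha\beta}$, as a function on the ball, depends on both token $i$ and token $j$.*

*Proof sketch.* By a theorem of Ax, the exponentials in the computation are monomials in algebraically independent functions. We can therefore differentiate with respect to those functions while holding the input fixed. Arithmetic never enlarges the span of the resulting gradients, and each output coordinate of a head adds one explicit vector to it. The gradient of the target lists the entries of $W$. See Appendix B.2. ∎

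We call $(q'_\alpha,\mu_\alpha,\nu_\alpha)$ and $(k'_\beta,v'_\beta)$ the *data* of the slots. A head of dimension $D_0$ has at most $(4D_0+1)M$ such numbers. Hence $T$ calls have at most $5TML'D$ numbers of data, in at most $2TML'D$ slots.

**Theorem 3.3.** *Let $E$ be a set of off-diagonal pairs. Consider masks with diagonal $1$, positive entries on $E$, and zeros elsewhere. For almost every such mask, every free-arithmetic algorithm makes at least $(|E|-2N)/(5ML'D)$ calls. If $2\le D\le M$, then $O(\lceil|E|/(MD)\rceil)$ calls to a one-layer oracle suffice for every such mask.*

*Proof.* There are countably many choices for the shapes and 0/1 masks of the heads, the rational input, and the rational numbers $\phi$. For each choice, (1) expresses $(W_{ij})_{(i,j)\in E}$ as a smooth function of at most $5TML'D+2N$ real variables, namely the slot data and the $y_i,z_i$. If this number is less than $|E|$, the image of the function has measure zero. A countable union of null sets is null, which proves the lower bound.

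For the upper bound, let $D_0=\lfloor D/2\rfloor$. Use an unmasked head whose keys and values are the $D_0$ unit vectors followed by $M-D_0$ zero vectors. The query $(s_1,\dots,s_{D_0})$ returns the numbers
$$
e^{s_t}\Big/\Big(M-D_0+\sum_{t'}e^{s_{t'}}\Big),\qquad t\in[D_0].
$$
Their sum determines the denominator, so arithmetic recovers every $e^{s_t}$. One call thus evaluates $MD_0$ arbitrary exponentials. The target needs only the $|E|$ exponentials $e^{\langle q_i,k_j-k_i\rangle}$. ∎

## 4 Linear calls do not suffice for relative position biases

A relative mask has too few parameters for the count above. We apply the count to a small submatrix instead.

**Theorem 4.1.** *Let $2\le r\le N/2$, $n=\lfloor\sqrt{r-1}\rfloor$ and $1\le\ell\le n$. For $w=(w_0,\dots,w_{r-1})\in\mathbb R^r_{>0}$, let $W_{ij}=w_{i-j}$ if $0\le i-j<r$, and $W_{ij}=0$ otherwise. For almost every $w$, every $\ell$-local free-arithmetic algorithm for this mask makes at least*
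$$
\frac{n-2}{24\,\ell L'D}\cdot\frac NM
$$
*calls.*

*Proof sketch.* Take $n$ rows spaced $n$ apart and $n$ consecutive columns. This submatrix contains $n^2$ different parameters of $w$. By locality, (1) recovers almost all of them from the slots that depend on these $2n$ tokens. So an average token must account for $\Omega(n)$ numbers of data. See Appendix C. ∎

## 5 A polynomial speedup for every relative position bias

An entry of a Toeplitz matrix is determined by the coordinatewise difference $x-y$ of the binary expansions of its indices. Half of these coordinates are typically zero, and we exploit this imbalance. For $x,y\in\{0,1\}^\kappa$, define the *cost*
$$
\sigma(x,y)=\#\{t:x_t-y_t=1\}+2\cdot\#\{t:x_t-y_t=-1\}.
$$
For uniformly random $x$ and $y$, its mean is $3\kappa/4$.

**Lemma 5.1.** *Let $F:\{-1,0,1\}^\kappa\to\mathbb R$ and $0<\theta\le1$. There is a matrix $P$ of rank at most $2\cdot2^{\mathrm H_2(\theta/2)\kappa}$ such that $P(x,y)=F(x-y)$ whenever $\sigma(x,y)\le\theta\kappa$.*

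*Proof sketch.* Interpolate each coordinate at the nodes $0,1,-1$, in that order. Only terms of degree at most $\sigma(x,y)$ are nonzero at $(x,y)$. After truncation at degree $\theta\kappa$, each monomial has degree at most $\theta\kappa/2$ in $x$ or in $y$. See Appendix D.1. ∎

Our exponent comes from $\mathrm H_2(3/8)=0.9544\ldots$. It remains to handle the pairs of high cost, and here we use the exponential inside the oracle.

**Lemma 5.2.** *Every $n\times n$ Toeplitz matrix is a sum of $O(n^{0.955})$ rectangles with tags of dimension $O(\log n)$.*

*Proof sketch.* Relabel the indices by a constant number of random affine maps modulo a prime. Every pair has low cost under one of the labelings. The cost is an inner product, so polylogarithmically many exponentials of inner products can select the first good labeling for each pair. See Appendix D.2. ∎

**Theorem 5.3.** *Attention with any relative mask of width $r\le N$ can be simulated in the basic model with*
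$$
O\Big(\frac{rN}{M}\cdot\min(r,M)^{-0.045}\Big)
$$
*calls to a one-layer, one-head causal oracle of embedding dimension $O(d+\log M)$. The simulation is 1-local.*

*Proof.* Let $n=\min(r,\lfloor M/4\rfloor)$, and cut $W$ into blocks of $n$ consecutive rows and columns. There are $O(Nr/n^2)$ nonzero blocks, and each is a submatrix of an $n\times n$ Toeplitz matrix. By Lemma 5.2, each is a sum of $O(n^{0.955})$ rectangles of size at most $2n\le M/2$. The total size is $O(Nr\,n^{-0.045})$. Now apply Lemma 2.4. ∎

## References

- [Amb96] A. Ambainis. Upper bounds on multiparty communication complexity of shifts. STACS, 1996.
- [AS23] J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- [AW17] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
- [Ax71] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93:252–268, 1971.
- [BGKL03] L. Babai, A. Gál, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. *SIAM Journal on Computing* 33, 2003.
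- [CLP17] E. Croot, V. Lev and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Annals of Mathematics* 185, 2017.
- [DE19] Z. Dvir and B. Edelman. Matrix rigidity and the Croot–Lev–Pach lemma. *Theory of Computing* 15,  2019.
- [DL20] Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. *Theory of Computing* 16, 2020.
- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
- [LLC+21] Z. Liu et al. Swin Transformer: Hierarchical vision transformer using shifted windows. ICCV, 2021.
- [LLCH+21] S. Luo et al. Stable, fast and accurate: Kernelized attention with relative positional encoding. NeurIPS, 2021.
- [PRS97] P. Pudlák, V. Rödl and J. Sgall. Boolean circuits, tensor ranks, and communication complexity. *SIAM Journal on Computing* 26, 1997.
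- [RSR+20] C. Raffel et al. Exploring the limits of transfer learning with a unified text-to-text transformer. *JMLR* 21, 2020.
- [SXYY26] B. Saha, Y. Xu, C. Ye and H. Yu. On the computational hardness of transformers. arXiv:2603.11332.
- [WGM+25] H. Wu et al. FlashBias: Fast computation of attention with bias. NeurIPS, 2025.
- [WW26] D. Wolfson and T. Wagner. Positional LSH: Binary block matrix approximation for attention with linear biases. arXiv:2605.09472.
- [YA25] H. Yu and J. Alman. Two heads are better than one: Simulating large transformers with small ones. arXiv:2506.12220.
- [ZGD+20] M. Zaheer et al. Big Bird: Transformers for longer sequences. NeurIPS, 2020.

## A Rectangles as Oracle Calls

**Proof of Lemma 2.4.** Pack the rectangles greedily into $O(S/M+1)$ groups, each of total size at most $M-1$. For one group, form the following tokens.

- One reference token, with key $0$ and value $(0,0,1)\in\mathbb R^d\times\mathbb R\times\mathbb R$.
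- For each column $j$ of each rectangle, a token with key $(k_j,h_j)$ and value $(b_jv_j,b_j,0)$.
- For each row $i$ of each rectangle, a token with query $(q_i,g_i)$, key $0$ and value $0$.

Unspecified queries are zero. Put the reference token first and run causal attention. At a row token, divide the first $d+1$ output coordinates by the last one. The softmax normalization cancels, leaving
$$
\sum_{\text{earlier column tokens }j}b_j\,e^{\langle g_i,h_j\rangle}e^{\langle q_i,k_j\rangle}\,(v_j,1).
$$

Make two calls, listing the rectangles in the same order in both. In the first call, each rectangle's columns precede its rows. In the second, they follow its rows. The difference of the two results is the sum over that rectangle's columns alone.

Multiply this difference by $a_i$ and add over all rectangles that contain row $i$. The result is $(Z_if_i,Z_i)$, and one division gives $f_i$. With additions arranged in binary trees, these steps are $O(S)$ token-wise operations in depth $O(\log N)$. The oracle's MLP performs them $M$ at a time. The total is $O(S/M+\log N)$ calls, which is $O(S/M)$ because $S\ge N\ge M\log N$. ∎

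Suppose that the coefficients and values are polynomially bounded, that all scores and inner products of tags have magnitude $O(\log N)$, and that $W_{ii}\ge1/\mathrm{poly}(N)$. Then every number above has magnitude at most $\mathrm{poly}(N)$, and every divisor is at least $1/\mathrm{poly}(N)$. Apart from the additions, the computation has constant depth. Hence $O(\log N)$-bit words give inverse polynomial error.

## B Missing Proofs in Section 3

### B.1 Proof of Theorem 3.1

A single entry is a rectangle of size 2, so the upper bound follows from Lemma 2.4.

For the lower bound, let $X^j$ be the input with all queries equal to 1, with $k_j=\lceil\ln 9N\rceil$ and $v_j=1$, and with all other keys and values zero. On this input, $f_i=0$ if $W_{ij}=0$, and $f_i\ge0.9$ if $W_{ij}=1$. An answer within $1/3$ therefore determines column $j$ of $W$.

Let $c_j$ be the number of pairs of $E$ in column $j$. Choose $j$ with probability $c_j/|E|$ and average over the algorithm's randomness. This gives a deterministic algorithm that is correct on $X^j$ for all $j$ in a set $J$ with $\sum_{j\in J}c_j\ge 2|E|/3$. For a fixed deterministic algorithm and a fixed such $J$, this event has probability at most $2^{-2|E|/3}$ over $W$.

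Let $T=\lfloor|E|/(Cm\log N)\rfloor$, so that $Tm\le N^2$. A deterministic algorithm with at most $T$ calls is specified by the source of each of its $Tm$ argument words and $N$ output words. A source is a constant, an input word, or a word returned by an earlier call, and it can be named with $O(\log N)$ bits.

The number of choices for the algorithm and for $J$ is therefore $2^{O((Tm+N)\log N)}=2^{O(|E|/C)}$. For large $C$ this is at most $2^{|E|/3}$, and a union bound finishes the proof. ∎

### B.2 Proof of Lemma 3.2

We use the following result.

**Theorem B.1** (Ax [Ax71]). *Let $u_1,\dots,u_\rho$ be analytic functions of variables $x$ on a ball, and suppose that no nonzero rational linear combination of them is constant. Then*
$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(u_1,\dots,u_\rho,e^{u_1},\dots,e^{u_\rho})\ \ge\ \rho+\operatorname{rank}(\partial u/\partial x).
$$

Write $x=(q,k,v)\in\mathbb R^{3N}$.

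**Step 1: Fixing a path.** Follow the computation tree from the root, maintaining a ball of inputs. At each comparison, the tested function is analytic on the current ball. It is either identically zero or has a constant nonzero sign on a smaller ball. We end with a ball on which the algorithm follows one path and all computed values are analytic.

**Step 2: Choosing independent exponentials.** Let $\mathcal S$ consist of the coordinates of $x$, all products $q_ik_j$, and all scores $s_{\alpha\beta}$. Modulo constants, these functions generate a finitely generated torsion-free abelian group. Choose a basis $u_1,\dots,u_\rho$ made of integer combinations of members of $\mathcal S$. Every $s\in\mathcal S$ then has a unique expression
$$
s=\text{constant}+\langle\mathbf n(s),u\rangle,\qquad \mathbf n(s)\in\mathbb Z^\rho.
$$

The field $\mathcal K=\mathbb R(x,e^{u_1},\dots,e^{u_\rho})$ contains $e^s$ for every $s\in\mathcal S$. By induction along the path, it contains every computed value. It therefore contains every score and every $u_t$.

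The Jacobian of $u$ has rank $3N$, because $\mathcal S$ includes the coordinates. By Theorem B.1, the field $\mathbb C(x,e^{u_1},\dots,e^{u_\rho})$ has transcendence degree at least $3N+\rho$. Its $3N+\rho$ generators are thus algebraically independent.

So $\mathcal K$ is a field of rational functions in the indeterminates $x$ and $e^{u_t}$. Define
$$
\nabla=\Big(e^{u_t}\frac{\partial}{\partial(e^{u_t})}\Big)_{t=1}^{\rho}:\ \mathcal K\to\mathcal K^\rho .
$$
This map obeys the sum, product and quotient rules, and it vanishes on $\mathbb R(x)$. For $s\in\mathcal S$, the function $e^s$ is a constant times a Laurent monomial in the $e^{u_t}$. Hence
$$
\nabla e^s=e^s\,\mathbf n(s).
$$
This holds even when $s$ depends on the results of earlier calls.

**Step 3: Differentiating the algorithm.** Let $\pi_{\alpha\beta}$ be the softmax weights of a head. Coordinate $c$ of its output is $o_{\alpha c}=\sum_\beta\pi_{\alpha\beta}v'_{\beta c}$. The quotient rule gives
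$$
\nabla o_{\alpha c}=\sum_\beta\pi_{\alpha\beta}(v'_{\beta c}-o_{\alpha c})\,\mathbf n(s_{\alpha\beta})+\sum_\beta\pi_{\alpha\beta}\nabla v'_{\beta c}.
$$
The first sum is a $\mathcal K$-multiple of
$$
\eta_{\alpha c}=\sum_\beta e^{s_{\alpha\beta}}(v'_{\beta c}-o_{\alpha c})\,\mathbf n(s_{\alpha\beta}).
$$
The second sum involves only gradients of values computed earlier. Inputs and constants have gradient zero. The gradient of the result of an arithmetic operation is a $\mathcal K$-linear combination of the gradients of its arguments. By induction, the gradient of every computed value lies in the $\mathcal K$-span of the vectors $\eta_{\alpha c}$.

Apply this to $\sum_if_i$, and compute its gradient directly from Definition 2.1. For some coefficients $\mu_{\alpha c}\in\mathcal K$,
$$
\sum_{i,j}\frac{W_{ij}e^{q_ik_j}(v_j-f_i)}{Z_i}\,\mathbf n(q_ik_j)=\sum_{(\alpha,\beta)}e^{s_{\alpha\beta}}\langle\mu_\alpha,v'_\beta-o_\alpha\rangle\,\mathbf n(s_{\alpha\beta}).\tag{2}
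$$

**Step 4: Isolating one entry.** Fix $i\ne j$. The map
$$
\mathbf n\longmapsto\frac{\partial^2\langle\mathbf n,u\rangle}{\partial q_i\,\partial k_j},
$$
with ordinary partial derivatives, is $\mathbb Q$-linear from $\mathbb Q^\rho$ to functions on the ball. It sends $\mathbf n(q_ik_j)$ to the constant function 1, and every other $\mathbf n(q_{i'}k_{j'})$ to 0. It also sends $\mathbf n(s_{\alpha\beta})$ to 0 unless that score depends on both tokens $i$ and $j$.

Compose this map with a $\mathbb Q$-linear functional on its image that sends 1 to 1. The composition is the inner product with some vector $\phi^{ij}\in\mathbb Q^\rho$. Put $\phi^{ij}_{\alpha\beta}=\langle\phi^{ij},\mathbf n(s_{\alpha\beta})\rangle$. Taking the inner product of (2) with $\phi^{ij}$ leaves only the $(i,j)$ term on the left.

For $j\neq i$, the function $v_j-f_i$ is not identically zero, because $\partial f_i/\partial v_i>0$. Choose a rational point of the ball at which none of these functions vanishes and all the $\mu_{\alpha c}$ are defined. Evaluate at this point, and set $y_i=f_i$, $z_i=Z_i$ and $\nu_\alpha=\langle\mu_\alpha,o_\alpha\rangle$. Solving for $W_{ij}$ gives (1). ∎

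## C Missing Proofs in Section 4

**Proof of Theorem 4.1.** Suppose the algorithm makes at most $T$ calls, and put $B=TML'D$. Apply Lemma 3.2. Each slot has at most $\ell$ *owners*, the input tokens on which its query or key depends. Call an ordered pair $(i,j)$ *shared* if some slot is owned by both $i$ and $j$. There are at most $2B$ slots, and so at most $2B\ell^2$ shared pairs.

For $n<t\le N-n(n-1)$, define
$$
I_t=\{t+an:0\le a<n\},\qquad J_t=\{t-b:1\le b\le n\}.
$$
There are $N-n^2\ge N/2$ values of $t$. The following properties are immediate.

1. The differences $i-j=an+b$ on $I_t\times J_t$ are $1,\dots,n^2$, each occurring once. As $n^2<r$, this submatrix lists $w_1,\dots,w_{n^2}$.
2. A pair lies in $I_t\times J_t$ for at most one $t$, since its difference determines $a$ and $b$.
3. A token lies in $I_t\cup J_t$ for at most $2n$ values of $t$.

Call a slot *relevant to $t$* if it has an owner in $I_t\cup J_t$. Let $C_t$ be the number of real data in the slots relevant to $t$, plus the number of shared pairs in $I_t\times J_t$. There are at most $5B$ data in total, and each slot is relevant to at most $2n\ell$ values of $t$. Therefore
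$$
\sum_tC_t\le 5B\cdot2n\ell+2B\ell^2\le12Bn\ell .
$$
Fix $t$ with $C_t\le24Bn\ell/N$.

Let $(i,j)\in I_t\times J_t$ be a pair that is not shared, and suppose $\phi^{ij}_{\alpha\beta}\ne0$. By Lemma 3.2, the owners of $\alpha$ and $\beta$ together include both $i$ and $j$. Neither slot is owned by both tokens, so each is owned by one of them. Hence both slots are relevant to $t$.

Formula (1) thus expresses every unshared entry of the submatrix in terms of the relevant data and the $2n$ numbers $y_i,z_i$ with $i\in I_t$. Treat each shared entry as one further variable. Then $(w_1,\dots,w_{n^2})$ lies in the image of a smooth map of at most $C_t+2n$ variables.

This map comes from a countable family. It is determined by the shapes and masks of the heads, the owners, the index $t$, the rational input and the rational numbers $\phi$. The maps in the family with fewer than $n^2$ variables together cover a null set. For almost every $w$, it follows that
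$$
n^2\le\frac{24\,TML'D\,n\ell}{N}+2n .
$$
Rearranging gives the theorem. ∎

## D Missing Proofs in Section 5

### D.1 Proof of Lemma 5.1

For $\delta\in\{0,1,-1\}$, let
$$
\psi_0(\delta)=1,\qquad\psi_1(\delta)=\delta,\qquad\psi_2(\delta)=\mathbf 1[\delta=-1].
$$
Their values at $0,1,-1$ form a triangular matrix with unit diagonal. Their products therefore form a basis, and
$$
F(\delta)=\sum_{\gamma\in\{0,1,2\}^\kappa}c_\gamma\prod_{t=1}^\kappa\psi_{\gamma_t}(\delta_t).
$$
A term vanishes unless $\gamma_t=0$ wherever $\delta_t=0$, and $\gamma_t\le1$ wherever $\delta_t=1$. At $\delta=x-y$, every nonzero term thus has $|\gamma|:=\sum_t\gamma_t\le\sigma(x,y)$. Hence
$$
P(x,y)=\sum_{|\gamma|\le\theta\kappa}c_\gamma\prod_t\psi_{\gamma_t}(x_t-y_t)
$$
equals $F(x-y)$ whenever $\sigma(x,y)\le\theta\kappa$.

On bits, $\psi_1(x_t-y_t)=x_t-y_t$ and $\psi_2(x_t-y_t)=(1-x_t)y_t$. So $P$ is a multilinear polynomial in $(x,y)$ of total degree at most $\theta\kappa$. Each monomial has degree at most $\theta\kappa/2$ in $x$ or in $y$. Grouping the monomials accordingly gives
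$$
P(x,y)=\sum_{|U|\le\theta\kappa/2}x^U\,G_U(y)+\sum_{|U|\le\theta\kappa/2}G'_U(x)\,y^U,\tag{3}
$$
where $U\subseteq[\kappa]$ and $x^U=\prod_{t\in U}x_t$. Each summand has rank at most one, and there are at most $2^{\mathrm H_2(\theta/2)\kappa}$ sets $U$. ∎

### D.2 Proof of Lemma 5.2

Let $A_{ij}=w_{i-j}$ for $i,j\in[n]$. We may assume that $n$ exceeds any fixed constant, since otherwise we use one rectangle per row. Choose a prime $2n<p<4n$, and let $\kappa=\lceil\log_2p\rceil$ and $\theta=0.751$. Then $\mathrm H_2(\theta/2)<0.9549$.

**Step 1: Relabeling.** For $\lambda\in\mathbb Z_p\setminus\{0\}$ and $\xi\in\mathbb Z_p$, let $x(i)\in\{0,1\}^\kappa$ be the binary expansion of $(\lambda i+\xi)\bmod p$. The vector $x(i)-x(j)$ determines $\lambda(i-j)\bmod p$. Since $p>2n$, it determines $i-j$. So $A_{ij}=F(x(i)-x(j))$ for some function $F$, which we set to zero at unused arguments.

By Lemma 5.1, there is an $n\times n$ matrix of rank $O(n^{0.9549})$ that agrees with $A$ at every pair whose labels have cost at most $\theta\kappa$.

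**Step 2: Covering every pair.** For uniform $x,y\in\{0,1\}^\kappa$, the cost is a sum of $\kappa$ independent variables in $[0,2]$, each with mean $3/4$. Hoeffding's inequality gives
$$
\Pr[\sigma(x,y)>\theta\kappa]\le e^{-c\kappa},\qquad c=5\cdot10^{-7}.
$$

Now choose $\lambda$ and $\xi$ at random. For $i\ne j$, each pair of labels has probability at most $1/(p(p-1))\le4\cdot4^{-\kappa}$. So the cost of $(i,j)$ exceeds $\theta\kappa$ with probability at most $4e^{-c\kappa}$. For $i=j$ the cost is zero.

Take $R=2/c$ independent labelings. The expected number of pairs that have high cost in all of them is at most $n^24^Re^{-2\kappa}$, which is less than 1 for large $n$. Fix labelings for which no such pair exists.

Let $\sigma_s(i,j)$ and $P_s$ be the cost and the low-rank matrix for labeling $s$. Then
$$
A_{ij}=\sum_{s=1}^R\chi_s(i,j)\,P_s(i,j),\qquad
\chi_s=\mathbf 1[\sigma_s\le\theta\kappa]\prod_{s'<s}\mathbf 1[\sigma_{s'}>\theta\kappa].\tag{4}
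$$

**Step 3: Selecting with tags.** The cost is an inner product in dimension $2\kappa$:
$$
\sigma(x,y)=\big\langle(x,\mathbf 1-x),\,(\mathbf 1-y,\,2y)\big\rangle\in\{0,\dots,2\kappa\}.
$$
Let $\zeta_a=1+a/(2\kappa)$ for $0\le a\le2\kappa$. The Vandermonde matrix on these nodes is invertible. Hence every function of $\sigma\in\{0,\dots,2\kappa\}$ is a linear combination of the functions $\zeta_a^{\,\sigma}$.

Expand each indicator in (4) in this way. Then $\chi_s$ is a linear combination of at most $(2\kappa+1)^R$ functions of the form
$$
\exp\Big(\sum_{s'\le s}\sigma_{s'}(i,j)\ln\zeta_{a_{s'}}\Big)=e^{\langle g_i,h_j\rangle},\qquad g_i,h_j\in\mathbb R^{2\kappa R}.
$$
The product of such a function with a rank-one term of $P_s$ is a rectangle. The total number of rectangles is
$$
R\,(2\kappa+1)^R\cdot O(n^{0.9549})=O(n^{0.955}).\qquad\blacksquare
$$

**Precision.** The coefficients in (3) have magnitude at most $2^{O(\kappa)}\max|w_t|$. The entries of the inverse Vandermonde matrix are coefficients of Lagrange polynomials. Their numerators are at most $3^{2\kappa}$ and their denominators at least $(\kappa!)^2(2\kappa)^{-2\kappa}$, so they too are $2^{O(\kappa)}$. Tags have bounded entries. The precision statement in Appendix A therefore applies.

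**A consequence for shifts.** For integer $w$, the coefficients in (3) are integers, and the labelings do not depend on $w$. Suppose two players know a table $w:\mathbb Z_n\to\{0,1\}$, one also knows $i$, and the other also knows $j$. A referee knows only $i$ and $j$. For each labeling, the players send the values $G'_U(x(i))$ and $G_U(x(j))$ modulo 2. The referee picks a labeling of low cost and computes $w_{i-j}$ from (3). This simultaneous protocol for cyclic shifts uses $O(n^{0.955})$ bits. The best earlier bound that we know of is $n/2^{\Theta(\sqrt{\log n})}$ [Amb96].
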